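# Tight Competitive Ratios for Online Rate Selection under Block Power Arrivals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far the regret guarantee of Qureshi and Tekin for rate selection under time-varying transmit power can be improved. In their model, the feedback is ACK/NAK and the throughput is unimodal in the rate and monotone in the power. We let $P$ powers arrive in $P$ equal blocks, in any order and with repetitions allowed, over a known horizon $T$. We compare the coefficient of $\log T$ in the regret of a policy with the smallest coefficient that a uniformly good policy can attain on the same channel and arrival pattern, allowing an additive constant. The optimal competitive ratio is $\Theta(\min\{P,H^{1/4}P^{3/4}\})$, where $H$ is an explicit function of the rate set and the hidden constants are universal. If the pattern is announced in advance, the optimal ratio is $\Theta(P^{2/3})$ for each fixed rate set. A policy that is never asymptotically worse than learning each power separately, as guaranteed for their algorithm DRS-TS, has ratio $\Theta(P)$.**

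***Index Terms*—Dynamic rate selection, contextual unimodal bandits, regret lower bounds, instance optimality, competitive analysis.**

## I. Introduction

A transmitter that runs on harvested energy, or obeys a changing interference limit, must learn its best rate at powers that it does not choose. Qureshi and Tekin [1] model this as a contextual multi-armed bandit (MAB). Since the throughput grows with the power, a rate that performs poorly at a high power can sometimes be ruled out at lower powers without further trials. Their algorithm DRS-TS uses this fact, as does the frequentist algorithm of [2].

The regret bound in [1] is a sum over powers of single-power unimodal bounds [3], each discounted by a factor $\gamma_{p,r}\in[0,1]$ that depends on the arrivals. In their experiments, monotonicity gives a clear gain when the powers arrive in decreasing blocks, and none when they arrive in increasing blocks. This raises the question of whether one policy can collect all of the gain that each arrival order offers.

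Earlier works suggest that it can. The instance-dependent lower bounds of [4], [5] are attained by a single policy in broad classes of structured MABs [6] and of contextual MABs with i.i.d. contexts [7]–[9]. The closest positive result is [10], which attains such a bound for graph-structured rewards and deterministic context sequences. There, every context keeps returning, so exploration can wait for the context at which it is cheapest. Under block arrivals, a power may never return.

Other works study transfer between tasks. The bounds in [11] concern earlier data that the learner did not collect. A minimax trade-off in [12] shows that extra exploration in one task can be necessary for the next, and the order of contexts matters in the minimax bounds of [13]. To our knowledge, the loss relative to the instance-optimal coefficient has not previously been determined for monotone contexts.

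Our main contributions, all for block arrivals and $T\to\infty$, are as follows.

- We prove that every policy loses a factor of at least $\frac1{18}\min\{P,H^{1/4}P^{3/4}\}$. For $K$ equally spaced rates, $H=K(K-1)/2$. Thus the number of rates, which unimodality removes from the leading term in [1], reappears in the competitive ratio.
- We give an algorithm that matches this bound up to a universal constant. It explores some rates far more than the current power requires. Any policy that retains the guarantee of [1] loses a factor $\Theta(P)$.
- We prove that, for a fixed rate set, announcing the pattern lowers the exponent from $3/4$ to exactly $2/3$.

The passage between bandits and a covering program uses standard ideas: change of measure [4], [5], and estimating, planning and then verifying [16]. The new part is the solution of the resulting online problem. It resembles rent-or-buy [14] and online covering [15], except that each variable can be bought only when it arrives.

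## II. Problem Formulation

There are $P\ge2$ powers, identified with their ranks $p\in[P]$, and $K\ge2$ rates $0<r_1<\dots<r_K$, identified with their indices. Let $\rho_k=r_k/r_K$. A transmission at power $p$ and rate $k$ succeeds independently with probability $\psi(p,k)\in(0,1)$ and then earns $\rho_k$.

A *channel* is a table $\mu(p,k)=\rho_k\psi(p,k)$ with the structure of [1]. Each column is nondecreasing in $p$. Each row increases strictly up to a peak $i_p$ and then decreases strictly. Let $m_p=\mu(p,i_p)$ and $\Delta(p,k)=m_p-\mu(p,k)$. The rate set enters our bounds through
$$H=\max_{i<K}\sum_{k>i}\frac{r_k-r_i}{r_{i+1}-r_i}\ \ge K-1 .$$

A *pattern* is a word $\sigma\in[P]^P$. The horizon $T$, a multiple of $P$, is cut into $P$ equal blocks, and block $j$ has power $\sigma_j$. The Type I and Type II arrivals of [1] are $(P,\dots,1)$ and $(1,\dots,P)$.

A policy may be randomized. It knows $T$, $P$ and the rates, and it sees the current power before choosing a rate. A *pattern-aware* policy also knows $\sigma$. The regret $R(T)$ is the sum of the gaps of the selected pairs. Define
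$$c^\pi(\mu,\sigma)=\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}.$$

A policy is *uniformly good* if $\mathbb E[R(T)]=o(T^\alpha)$ for all $\mu$, $\sigma$ and $\alpha>0$. Let $c^*(\mu,\sigma)$ be the infimum of $c^\pi(\mu,\sigma)$ over uniformly good policies. For $C\ge1$, a policy is *$C$-competitive* if there is a constant $b$ such that
$$c^\pi(\mu,\sigma)\le C\,c^*(\mu,\sigma)+b\qquad\text{for all }\mu,\sigma. \tag{1}$$
Such a policy is uniformly good, because separate copies of UCB1 [17] show that $c^*$ is finite. Our lower bounds allow $b$ to depend arbitrarily on the policy, $P$ and the rates.

We next define a covering program whose value will turn out to be $c^*$. Let $\mathrm{kl}$ be the Bernoulli divergence and $v_k(z)=(z(\rho_k-z))_+$. For $a\in[0,\rho_k]$ and $y<\rho_k$, let $d_k(a,y)=0$ if $y\le a$, and otherwise let
$$d_k(a,y)=\mathrm{kl}\Big(\frac a{\rho_k},\frac y{\rho_k}\Big)=\int_a^y\frac{z-a}{v_k(z)}\,dz. \tag{2}$$

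For powers that occur in $\sigma$, write $p\succeq q$ if $p\ge q$ and $p$ first occurs no later than $q$. Write $p\succ q$ if also $p\ne q$. The words "earlier" and "later" always refer to first occurrences.

A pair $(q,k)$ is *open* if $q$ occurs, $k\ne i_q$ and $m_q<\rho_k$. It is *critical* if it is open and $|k-i_q|=1$. An allocation $n\ge0$ *covers* $(q,k)$ if
$$\sum_{p\succeq q}n(p,k)\,d_k(\mu(p,k),m_q)\ge1 .$$
Its cost is $\sum_{p,k}n(p,k)\Delta(p,k)$. Optimal pairs contribute to neither sum, so we set $n=0$ on them.

Let $V(\mu,\sigma)$ be the least cost of covering all critical pairs. The cost of learning each power separately is
$$S(\mu,\sigma)=\sum_{(q,k)\text{ critical}}\frac{\Delta(q,k)}{d_k(\mu(q,k),m_q)}.$$
Since $\gamma_{p,r}\le1$, the power-by-power bound of [1, Theorem 1] gives $c^\pi\le S$ for DRS-TS.

## III. The Learning Algorithm

We propose Dynamic Rate Selection with Advance Exploration (DRS-AE). It consists of a planner and a statistical wrapper. A *planner* is shown the row $\mu(q,\cdot)$ when $q$ first arrives. It must then fix $n(q,\cdot)$ irrevocably, so that the critical pairs of $q$ are covered.

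Our planner treats each rate $k$ separately, so we drop $k$ and write $a_p=\mu(p,k)$ and $\Delta_p=m_p-a_p$. An *item* is an occurring power with $\Delta_p>0$. Its *scale* $s_p$ is the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that
$$\lfloor m_p/s\rfloor-\lfloor a_p/s\rfloor\ge2.$$
By maximality, this difference is 2 or 3.

Items with the same values of $s$, $j=\lfloor a_p/s\rfloor$ and $\lfloor m_p/s\rfloor$ form a *class*. The *span*, *weight* and *price* of the class, and of each of its members, are
$$I=[js,(j+4)s),\qquad w=\max\{v(js),8s\},\qquad g=w/s.$$
The class is *narrow* if $v(js)\ge8s$. Otherwise it is *wide*, and $g=8$. Buying one *unit* at $p$ means adding $3w_p/s_p^2$ to $n(p,k)$.

Cut $[P]$ into consecutive *windows* of $G$ powers, the last possibly shorter. An item is a *record* if its window is higher than the window of every earlier member of its class. The planner has an integer parameter $M\ge1$ and uses $G=\lceil H\rceil$. When an item $q$ arrives, it applies three rules.

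1. **Advance purchase.** Buy $M^2$ units if $q$ is the first member of its class with its value of $\lfloor Ma_q/s_q\rfloor$. Call a narrow item $q$ *supported* if the advance purchases at items $p\succ q$ outside its class already cover it.
2. **Record purchase.** Buy one unit if $q$ is a record of a narrow class and no earlier record of that class is supported.
3. **Top-up.** Buy one unit if $(q,k)$ is critical and still uncovered.

The *pattern-aware planner* uses $G=1$ and different advance purchases. The *parent* of an occurring power $q$ is $\min\{p:p\succ q\}$, when this set is nonempty. Parents depend only on $\sigma$. In Rule 1, this planner buys $P^{-1/3}$ units at an item for each of its children.

The *separate planner* sets $n(q,k)=1/d_k(\mu(q,k),m_q)$ on critical pairs and has cost $S$.

Algorithm 1 turns any planner into a policy. To *abort* means to run a fresh copy of UCB1 for each power during all remaining rounds.

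> **Algorithm 1: DRS-AE**
>
> **Input:** a planner, $\gamma\in(0,1)$, and $L=\log T$.
>
> When a power $q$ first arrives:
>
> 1. Select each rate $\lceil\gamma L\rceil$ times. Let $\hat\mu(q,k)$ be the sample mean reward, clipped to lie between the estimates for rate $k$ at earlier lower powers and at earlier higher powers.
> 2. Abort unless this row is strictly unimodal with $\hat\mu(q,k)\in(0,\rho_k)$. Let $\hat\imath$ be its peak. Give the row to the planner, and abort if some $n(q,k)>L$.
> 3. Take $N(q,\hat\imath)=\lceil L^2\rceil$ fresh samples of $\hat\imath$ and $N(q,k)=\lceil((1+2\gamma)n(q,k)+\gamma)L\rceil$ fresh samples of every other rate. Call their means $\bar\mu(q,k)$.
> 4. Let $y=\bar\mu(q,\hat\imath)-L^{-1/4}$. Abort unless every neighbor $k$ of $\hat\imath$ with $y<\rho_k$ satisfies $\sum_{p\succeq q}N(p,k)\,d_k(\bar\mu(p,k),y)\ge(1+\gamma)L$.
> 5. Select $\hat\imath$ in the remaining rounds with power $q$.

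## IV. Regret Analysis

### A. Preliminaries

The following three lemmas reduce the MAB to the planning problem. They also apply to pattern-aware policies and planners.

**Lemma 1.** *Let $\pi$ be uniformly good with $c^\pi(\mu,\sigma)<\infty$, and let $(q,k)$ be critical. Let $N^q_T(p,k)$ be the expected number of selections of $(p,k)$ up to the end of the first block of $q$. Then*
$$\liminf_{T\to\infty}\sum_{p\succeq q}\frac{N_T^q(p,k)}{\log T}\,d_k(\mu(p,k),m_q)\ge1 .$$
*In particular, $c^*\ge V$.*

*Proof.* Let $i=i_q$, and let $i'$ be the other neighbor of $i$, if it exists. Take $\eta>0$ so small that $m_q+2\eta$ is below $\rho_i$, $\rho_k$ and every entry of $\mu$ that exceeds $m_q$. Define $\mu'$ by two changes:
$$\mu'(p,k)=\max\{\mu(p,k),m_q+\eta\}\quad\text{if }p\ge q,$$
$$\mu'(p,i)=\max\{\mu(p,i),m_q+2\eta\}\quad\text{if }\mu(p,i')>m_q .$$
Both sets of powers are upward closed, so the columns stay monotone. Only rows $p\ge q$ can change, and they satisfy $\mu(p,i)\ge m_q$. There are three cases.

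- If $\mu(p,k)>m_q$, the row is unchanged. A change at $i$ would require a local minimum there.
- If $\mu(p,k)\le m_q$ and one of $\mu(p,i)$, $\mu(p,i')$ exceeds $m_q$, all comparisons between adjacent entries are preserved.
- Otherwise the row peaks at $i$ with value $m_q$, and the peak moves to $k$. This case includes $p=q$.

Thus $\mu'$ is a channel, and every changed pair is suboptimal under $\mu$.

Let $E$ be the event that rate $i$ is used in at least half of the first block of $q$. Uniform goodness gives $\mathbb P_\mu(E^c)+\mathbb P_{\mu'}(E)=o(T^{\alpha-1})$ for every $\alpha>0$. By the Bretagnolle–Huber inequality [18, Theorem 14.2], this sum is at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two laws of the history through that block. Hence $\mathrm{KL}\ge(1-o(1))\log T$.

By the chain rule, $\mathrm{KL}$ is the sum over changed pairs of the expected count times the Bernoulli divergence. These counts are $O(\log T)$. As $\eta\to0$, the divergences tend to $d_k(\mu(p,k),m_q)$ in column $k$ and to zero in column $i$. This proves the first claim.

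Consequently, every limit point of the expected suboptimal counts divided by $\log T$ covers all critical pairs. This proves the second claim. ∎

For an open pair $(q,k)$ and $p\succeq q$ with $\Delta(p,k)>0$, the information obtained per unit of cost is
$$\frac{d_k(\mu(p,k),m_q)}{\Delta(p,k)}=\int_0^{m_q}\frac{(z-\mu(p,k))_+}{m_p-\mu(p,k)}\,\frac{dz}{v_k(z)}. \tag{3}$$
For $z\le m$ and $a<m$, the ratio $(z-a)_+/(m-a)$ is nonincreasing in both $a$ and $m$.

In what follows, $\nu\to\mu$ refers to channels restricted to the occurring powers, since the other rows play no role in planning.

**Lemma 2.** *We have $S\le PV$. Moreover, if $n$ is optimal for $(\mu,\sigma)$ and $\eta>0$, then $(1+\eta)n+\eta$ covers the critical pairs of every channel $\nu$ close enough to $\mu$. Hence $\limsup_{\nu\to\mu}V(\nu,\sigma)\le V(\mu,\sigma)$.*

*Proof.* The quantity (3) is largest at $p=q$. So the term of $S$ for $(q,k)$ is at most the amount that $n$ spends on rate $k$. Summing gives $S\le PV$.

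Nearby channels have the same peaks. Consider a neighbor $k$ of $i_q$. If $m_q<\rho_k$, the pair stays covered by continuity. If $m_q>\rho_k$, it stays noncritical. If $m_q=\rho_k$ and the pair becomes critical, its own divergence tends to infinity as $\nu\to\mu$, so the added $\eta$ covers it. ∎

**Lemma 3.** *Suppose that a planner has cost $f$, and that $f^+(\mu,\sigma)=\limsup_{\nu\to\mu}f(\nu,\sigma)$ is always finite, where $\nu=\mu$ is allowed. Then Algorithm 1 satisfies*
$$c^\pi\le(1+2\gamma)f^++2\gamma PK.$$
*Moreover, $c^*=V$.*

*Proof.* Steps 1–3 take $O(L^2)$ rounds, so they fit in a block for large $T$. Draw independent samples in advance for Step 1, for Step 3 and for UCB1. The sizes $N(p,k)$ are functions of the Step 1 samples, on which we condition.

*Wrong decisions.* By Hoeffding's inequality, $y\le\mu(q,\hat\imath)$ except with probability $e^{-2L^{3/2}}$. Suppose that this holds and $\hat\imath\ne i_q$. The neighbor $k$ of $\hat\imath$ toward $i_q$ then has $y<\mu(q,k)\le\mu(p,k)<\rho_k$ for all $p\ge q$. Passing Step 4 therefore implies
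$$\sum_{p\succeq q}N(p,k)\,\mathrm{kl}\big(\bar\mu(p,k)/\rho_k,\psi(p,k)\big)\ge(1+\gamma)L .$$
Each vector of sample means satisfying this inequality has probability at most $T^{-1-\gamma}$. There are $O(L^{2P})$ possible vectors. So Step 5 contributes $o(1)$ to the expected regret.

*Exploration.* Fix a small $\eta>0$. With probability $1-T^{-\Omega(1)}$, all sample means in Steps 1 and 3 are within $\eta$ of their expectations. By induction and monotonicity of $\mu$, clipping preserves this accuracy. On this event the estimated rows are valid, their peaks are correct, and the values $n(p,k)$ are bounded.

For small $\eta$ and large $T$, Step 4 also passes on this event:

- If $m_q<\rho_k$, the plan covers $(q,k)$ under $\hat\mu$. The test passes by continuity, since $1+2\gamma>1+\gamma$.
- If $m_q>\rho_k$, no test is made.
- If $m_q=\rho_k$ and a test is made, then $\gamma\,d_k(\bar\mu(q,k),y)\ge1+\gamma$.

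The regret on this event is at most $((1+2\gamma)f^++2\gamma PK+\zeta)L+O(1)$, where $\zeta\to0$ as $\eta\to0$. On its complement, exploration and UCB1 contribute $O(L^2)T^{-\Omega(1)}=o(1)$. This proves the first claim.

Finally, fix $(\mu,\sigma)$ with optimal allocation $n$. Consider the planner that outputs $(1+\eta)n+\eta$ and adds the separate planner's purchase whenever a critical pair is uncovered. By Lemma 2, its $f^+$ is finite everywhere and is at most $(1+\eta)V+\eta PK$ at $(\mu,\sigma)$. The resulting policy is uniformly good. Letting $\eta,\gamma\to0$ gives $c^*\le V$. ∎

In particular, with $\gamma=1/K$, a planner of cost at most $CV+b$ yields a policy with
$$c^\pi\le2C\,c^*+2b+2P. \tag{4}$$

### B. Main Results

All statements refer to the block-arrival model of Section II. The $O(\cdot)$ terms in them hide only universal constants. Let
$$\Phi=\min\{P,\ H^{1/4}P^{3/4}\}.$$

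**Theorem 1.** *Every $C$-competitive policy that is not given the pattern has $C\ge\Phi/18$. If the policy also satisfies (1) with factor $HM^3$ on nonincreasing patterns, for an integer $1\le M\le(P/(2H))^{1/4}$, then $C\ge P/(18M)$.*

**Theorem 2.** *For every integer $M\ge1$, DRS-AE with $\gamma=1/K$ satisfies*
$$c^\pi\le O(HM^3+P/M)\,c^*+O(PKM^2).$$
*On nonincreasing patterns the term $P/M$ can be omitted. A suitable choice of planner gives $c^\pi\le O(\Phi)\,c^*+O(P^2)$.*

**Theorem 3.** *Every $C$-competitive pattern-aware policy has $C\ge\frac12(P-1)^{2/3}$. DRS-AE with the pattern-aware planner and $\gamma=1/K$ satisfies $c^\pi\le O(HP^{2/3})\,c^*+O(PK)$.*

**Theorem 4.** *Suppose that a policy, pattern-aware or not, satisfies $c^\pi\le S$ for all $\mu$ and $\sigma$. Then it is $P$-competitive, and it is not $C$-competitive for any $C<2(P-1)/(3\sqrt3)$.*

### C. Proof of Theorem 1

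The construction offers the learner many chances to explore in advance, each at a different power. It then takes a chance that the learner has underused and follows it with an increasing run of low powers.

Fix $i<K$ and positive integers $J\le K-i$ and $M$ with $JM\le P/2$. Let
$$H'=\sum_{k>K-J}\frac{\rho_k-\rho_i}{\rho_{i+1}-\rho_i}.$$

**Claim.** *If a $C$-competitive policy satisfies (1) with factor $M^3H'$ on nonincreasing patterns, then $C\ge P/(18M)$.*

Choose $z\in(0,\rho_i)$ so close to $\rho_i$ that, writing $v_k=v_k(z)$,
$$\sum_{k>K-J}v_k\ge\tfrac23H'v_{i+1}. \tag{5}$$
Note that $v_k\ge v_{i+1}$ for $k>i$. Let $\epsilon>0$ be small. In this proof, $o(\cdot)$ and $O(\cdot)$ refer to $\epsilon\to0$, taken after $T\to\infty$ with everything else fixed. By (2), for $k\ge i$ and $a<y$ both tending to $z$,
$$d_k(a,y)=(1+o(1))\frac{(y-a)^2}{2v_k}. \tag{6}$$

*The first instance.* For $k>K-J$ and $j\in[M]$, define a row $A^{k,j}$. For $l<i$, let $A^{k,j}_l=z\rho_l$. For $l\ge i$, let
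$$A^{k,j}_l=z-\epsilon^2l+\epsilon\cdot\begin{cases}2&l=i,\\ 1&i<l<k,\\ 1-j/M&l=k,\\ 0&l>k.\end{cases}$$
Each row is strictly unimodal with peak $i$. The rows are entrywise nonincreasing in the order
$$A^{K,1},\dots,A^{K,M},A^{K-1,1},\dots,A^{K-J+1,M}.$$
Assign them in this order to the powers $P,P-1,\dots,P-JM+1$, and give all lower powers the last row. The pattern visits these $JM$ powers in decreasing order and then stays at the last one.

All rows have the same peak value. So one purchase at power $P$, where rate $i+1$ has gap at least $\epsilon$, covers every pair $(p,i+1)$. Any critical pairs $(p,i-1)$ cost $O(1)$. Hence
$$V\le(2+o(1))\,v_{i+1}/\epsilon. \tag{7}$$

Let $N_T^{k,j}$ be the expected number of selections of rate $k$ in the first block of the power assigned $A^{k,j}$. Each such selection costs at least $\epsilon$. The hypothesis, (7) and (5) give
$$\limsup_T\sum_{k,j}\frac{N_T^{k,j}}{\log T}\le(2+o(1))\frac{M^3H'v_{i+1}}{\epsilon^2}\le(3+o(1))\sum_{k,j}\frac{M^2v_k}{\epsilon^2}.$$
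Therefore some $(k,j)$ satisfies, along a subsequence of horizons,
$$N_T^{k,j}/\log T\le(3+o(1))M^2v_k/\epsilon^2. \tag{8}$$
Let $p_0$ be the power assigned this row.

*The second instance.* Let the row $B$ agree with $A^{k,j}$ except that
$$B_{k-1}=A^{k,j}_k+\frac{\epsilon}{2M},\qquad B_l=z-\sqrt\epsilon+\epsilon^2l\quad(i\le l\le k-2).$$
For small $\epsilon$, this row is strictly unimodal with peak $k-1$, and $B\le A^{k,j}$ entrywise. Keep the rows of the powers $p\ge p_0$, and give row $B$ to all $p_0-1\ge P/2$ lower powers. Use the pattern
$$(P,P-1,\dots,p_0,\ 1,2,\dots,p_0-1).$$
The two instances are identical through the first block of $p_0$, so (8) still holds.

For $q<p_0$, the pair $(q,k)$ is critical. Only $q$ and $p_0$ contribute to its constraint. Indeed, the powers strictly between them arrive after $q$, and every $p>p_0$ has $\mu(p,k)\ge B_k+\epsilon/M>m_q$. By (6), both contributing divergences equal
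$$d=(1+o(1))\frac{\epsilon^2}{8M^2v_k}.$$

By (8), the contribution of $p_0$ in Lemma 1 is at most $3/8+o(1)$ along the subsequence. So each $q<p_0$ must itself contribute at least $1/2$, at a gap of $\epsilon/(2M)$. Thus
$$c^\pi\ge\frac P2\cdot\frac1{2d}\cdot\frac\epsilon{2M}=(1+o(1))\frac{PMv_k}\epsilon .$$

In contrast, the single purchase $n(p_0,k)=1/d$ covers all these pairs, at cost at most $(16+o(1))M^2v_k/\epsilon$. The powers $p\ge p_0$ are covered as in (7). Any critical pairs $(q,k-2)$ cost $O(\epsilon^{-1/2})$. Hence
$$c^*=V\le(18+o(1))M^2v_k/\epsilon.$$
Substituting in (1) and letting $\epsilon\to0$ removes $b$ and proves the claim.

*Choice of parameters.* Let $i$ attain the maximum in $H$. For $J=K-i$ and $M\le(P/(2H))^{1/4}$, we have $H'=H$ and $JM\le HM^4\le P/2$. This gives the second statement of the theorem.

For the first statement, the claim implies $C\ge\min\{M^3H',P/(18M)\}$.

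- If $H\le P/2$, take $J=K-i$ and $M=\lfloor(P/(2H))^{1/4}\rfloor$. Then $M^3H\ge\Phi/14$ and $P/(18M)\ge\Phi/18$.
- If $H>P/2$, take $M=1$ and $J=\min\{K-i,\lfloor P/2\rfloor\}$. Then $H'\ge\lfloor P/2\rfloor\ge P/3$, so $C\ge P/18$. ∎

### D. Proof of Theorem 2

We first record three properties of the classes of a fixed rate. For $p\ge q$, let
$$\omega(p,q)=(m_q-a_p)_+\le\min\{\Delta_p,\Delta_q\}.$$
If $p$ is not an item, then $\omega(p,q)=0$, so the sums below range over items.

**(C1)** If $p$ and $q$ belong to the same class, then $[a_p,m_p]\subset I$ and $s<m_q-a_p<4s$.

**(C2)** An item that lies between two members of a class belongs to that class. By monotonicity it has the same two floors at scale $s$, and these determine its floors at all larger scales.

**(C3)** Since $v$ is 1-Lipschitz, $v\le3w/2$ on $I$. For a narrow class, also $v\ge w/2$ on $I$, so all its members are open.

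For $p\succeq q$, (2) and (C3) give
$$d(a_p,m_q)\ge\frac{\omega(p,q)^2}{3w_p}\quad(q\text{ open}),\qquad d(a_p,m_q)\le\frac{\omega(p,q)^2}{w_q}\quad(q\text{ narrow}). \tag{9}$$
Thus one unit at $p$ costs at most $12g_p$ and contributes at least $(\omega(p,q)/s_p)^2$ to the constraint of an open $q\preceq p$. By (C1), it covers every such $q$ in its own class. In particular, Rule 3 makes the planner feasible.

Conversely, suppose that an allocation covers a narrow item $q$ and spends $x_p=n(p,k)\Delta_p$ at each $p$. Then (9) gives
$$g_q\le\sum_{p\succeq q}x_p\frac{\omega(p,q)^2}{s_q\Delta_p}\le4\sum_{p\succeq q}x_p\frac{\omega(p,q)}{\Delta_p}. \tag{10}$$

Let $U_k$ be the least cost of covering all *open* pairs of rate $k$. Let $W_k$ be the sum of the prices of the narrow classes of rate $k$.

**Lemma 4.** *We have $\sum_kU_k\le2HV$ and $W_k\le384\,U_k$.*

*Proof.* Let $x(p,l)$ be the spending of an optimal allocation for $V$. Let $h(l,k)=(\rho_k-\rho_{l-1})/(\rho_l-\rho_{l-1})$. On each suboptimal pair $(p,k)$, spend
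$$\sum_{2\le l\le k}h(l,k)\,x(p,l)+\sum_{k\le l\le K-1}x(p,l).$$
The total is at most $(H+K-1)V\le2HV$.

Let $(q,k)$ be open, and let $l$ be the neighbor of $i_q$ on the side of $k$. Then $(q,l)$ is critical. Every $p$ that contributes to its constraint has $\mu(p,l)<m_q\le\mu(p,i_q)$. Unimodality then gives $\mu(p,k)\le\mu(p,l)$.

For $0<z\le m_q<\rho_{i_q}$, the ratio $v_k(z)/v_l(z)=(\rho_k-z)/(\rho_l-z)$ is at most $h(l,k)$ if $k>i_q$, and at most 1 if $k<i_q$. By (3), the new spending covers $(q,k)$. This proves the first bound.

For the second bound we use a Vitali-type selection. Scan the narrow classes by increasing scale, and choose a class if its span is disjoint from the spans already chosen. Every narrow class then meets a chosen span of no larger scale.

Fix a chosen class with parameters $s_0,w_0,g_0$. At each scale $s\ge s_0$, at most 16 classes meet its span: there are eight choices of $j$ and two of the other floor. By (C3), the narrow ones have $w\le3w_0$. Summed over all scales, their prices are at most $96g_0$.

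Apply (10) to a member of the chosen class, with $x$ optimal for $U_k$. It shows that $g_0$ is at most four times the spending on items whose $a_p$ lies in the chosen span. These spans are disjoint, so $W_k\le96\cdot4\,U_k$. ∎

Call a narrow item *exposed* if it is unsupported and no earlier member of its class lies in a higher window.

**Lemma 5.** *For both versions of Rule 1, every narrow item that receives a top-up is exposed. In each class, all record purchases but at most one are at exposed items. If $G=1$, no narrow item receives a top-up.*

*Proof.* If $q'$ is supported, so is every later member $q>q'$ of its class. Indeed, $m_q\ge m_{q'}$, and by (C2) every $p\succ q'$ outside the class satisfies $p\succ q$.

Let a narrow item $q$ receive a top-up. It is unsupported, and hence so are all earlier members below it. Suppose that an earlier member lies in a higher window. Then some earlier record lies above $q$, and we take the first such record. The records before it lie below $q$ and are unsupported. So it received a unit, which covers $q$. This contradiction shows that $q$ is exposed.

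If $G=1$, an exposed item is a record, and all earlier records are unsupported. Rule 2 then covers it, so it needs no top-up.

Finally, Rule 2 pays at no more than one supported record per class, and every unsupported record is exposed. ∎

**Lemma 6.** *Let $q$ be exposed under the planner with parameter $M$. Let $Z(q)$ be the set of members of its class in its window. Every spending $x$ on rate $k$ that covers $q$ satisfies*
$$g_q\le4\sum_{p\in Z(q)}x_p+\frac8M\sum_px_p .$$

*Proof.* Let $p\succ q$ lie outside the class of $q$, and suppose that $\omega(p,q)\ge2s_p/M$. Let $p'$ be the first member of the class of $p$ with the same value of $\lfloor Ma_p/s_p\rfloor$. By (C2), $p'\succ q$. Also $a_{p'}<a_p+s_p/M$, so $\omega(p',q)\ge s_p/M$. The $M^2$ units bought at $p'$ then support $q$, a contradiction.

Thus $\omega(p,q)/\Delta_p<2/M$ for all such $p$. Every other $p\succeq q$ belongs to $Z(q)$, because $q$ is exposed. Now apply (10). ∎

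We can now bound the cost of each rule, using Lemma 4 to sum over the rates.

*Wide items.* All purchases at wide items together cost at most $96(M^2+1)PK$.

*Advance purchases.* A class receives at most $M$ purchases of $M^2$ units each. The narrow classes therefore cost at most $12M^3\sum_kW_k=O(HM^3V)$.

*Record purchases.* The first record and the paid supported record of each class cost at most $24\sum_kW_k=O(HV)$ in total.

For a fixed rate, the remaining paid records are exposed and have disjoint sets $Z(q)$. Each has a member of its class in a lower window. By (C2), a window contains at most one such record, and the first window contains none. So there are at most $P/G$ of them. Lemma 6, with $x$ optimal for $U_k$, bounds their cost over all rates by
$$12\sum_k\Big(4+\frac{8P}{GM}\Big)U_k=O\big((H+P/M)V\big).$$

*Top-ups.* There are at most $2P$ critical pairs over all rates. For those that are narrow and receive a top-up, apply Lemma 6 with an optimal allocation for $V$. For each rate, a power belongs to $Z(q)$ for at most $G$ items $q$. The cost is therefore at most
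$$12\Big(4G+\frac{16P}M\Big)V=O\big((H+P/M)V\big).$$

The total cost is $O(HM^3+P/M)V+O(PKM^2)$, and (4) gives the first statement.

On a nonincreasing pattern, the first member of a narrow class is its highest member and its only record. Its unit covers the whole class, so neither of the $P/M$ terms arises.

For the last statement, if $H\le P/2$, take $M=\lfloor(P/(2H))^{1/4}\rfloor$. Then $HM^3+P/M=O(\Phi)$, and $PKM^2\le P^2$ because $K\le2H$. If $H>P/2$, use the separate planner, whose cost is at most $PV=O(\Phi)V$ by Lemma 2. ∎

### E. Proofs of Theorems 3 and 4

*Lower bounds.* Fix the pattern $(P,1,2,\dots,P-1)$, a level $z\in(0,\rho_{K-1})$ and $\delta\in(0,1)$. Write $v=v_K(z)$. Give each rate $l<K-1$ throughput $z\rho_l$ at every power. Define two channels by the throughputs of rates $K-1$ and $K$:

| | Power $P$ | Powers $1,\dots,P-1$ |
|---|---|---|
| $\mu_0$ | $(z+\epsilon,\ z)$ | $(z+\delta\epsilon,\ z-\sqrt\epsilon)$ |
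| $\mu_1$ | $(z+\epsilon,\ z)$ | $(z+\delta\epsilon,\ z)$ |

Let $\epsilon\to0$. By (6), $V(\mu_0)\le S(\mu_0)=(2+o(1))v/\epsilon$. Under $\mu_1$, one purchase at power $P$ covers every pair of rate $K$, so $V(\mu_1)\le(2+o(1))v/(\delta^2\epsilon)$.

Suppose that a $C$-competitive policy has $c^\pi(\mu_0)\le(2D+o(1))v/\epsilon$. In the first block, its expected number of selections of rate $K$ is then at most $(2D+o(1))v\epsilon^{-2}\log T$. The same holds under $\mu_1$, since the first blocks agree.

Under $\mu_1$, these samples contribute at most $D\delta^2+o(1)$ to the constraint of each $(q,K)$ with $q<P$. By Lemma 1, power $q$ must supply the rest. Therefore
$$c^\pi(\mu_1)\ge(P-1)\big(1-D\delta^2-o(1)\big)\frac{2v}{\delta\epsilon}.$$
Comparing with $V(\mu_1)$ gives
$$C\ge(P-1)\,\delta\,(1-D\delta^2). \tag{11}$$

We may always take $D=C$. With $\delta=(2C)^{-1/2}$, (11) becomes $(2C)^{3/2}\ge P-1$, which is the lower bound of Theorem 3.

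If $c^\pi\le S$, we may take $D=1$ and $\delta=1/\sqrt3$. This gives the lower bound of Theorem 4. Its upper bound follows from $S\le PV$.

*Upper bound of Theorem 3.* Fix a rate $k$. There are fewer than $P$ children in total, so the advance purchases cost at most $12P^{2/3}\max\{W_k,8\}$. The supported records cost at most $12W_k$. By Lemma 5, top-ups occur only at wide items, and they cost at most $96P$. It remains to bound the prices of the exposed records.

Let $q_1<\dots<q_N$ be the exposed records of one class. They arrive in this order. Define
$$\theta_j=\max_{p\succ q_j}\frac{\omega(p,q_j)}{\Delta_p},$$
where the maximum is over items and an empty maximum is zero.

If $\theta_j>0$, the parent $p_j$ of $q_j$ is an item. It attains the maximum, by the monotonicity noted after (3). Since $q_j$ is a record and $G=1$, this parent lies outside the class. By (C2), $p_j\succ q_N$.

The units bought at $p_j$ on account of $q_j$ contribute at least $P^{-1/3}\theta_j^2$ to the constraint of $q_N$, by (9) and $m_{q_N}\ge m_{q_j}$. Since $q_N$ is unsupported,
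$$\sum_j\theta_j^2<P^{1/3}. \tag{12}$$

Let $x$ be optimal for $U_k$, and sum the first inequality of (10) over all exposed records $q$. Fix $p$. The term $q=p$ adds at most 4 to the coefficient of $x_p$.

For the other terms, a class contributes only if its span contains $a_p$. There are at most eight such classes at each scale $s$. By $\omega(p,q)<4s$ and (12), each contributes at most
$$\sum_{j:\,p\succ q_j}\frac{\omega(p,q_j)^2}{s\Delta_p}\le\min\Big\{\frac{16Ps}{\Delta_p},\ \frac{P^{1/3}\Delta_p}{s}\Big\}.$$
Two geometric series show that $\sum_s\min\{\alpha s,\beta/s\}\le4\sqrt{\alpha\beta}$ over dyadic $s$. The coefficient of $x_p$ is therefore at most $4+128P^{2/3}$, and the exposed records cost $O(P^{2/3}U_k)$.

Summing over the rates with Lemma 4 gives a total cost of $O(HP^{2/3})V+O(PK)$. Now apply (4). ∎

## V. Illustrative Results

Table I compares the competitive ratios for a fixed rate set as $P$ grows.

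**Table I. Competitive ratios under block arrivals**

| Policy | Ratio |
|---|---|
| Any policy with $c^\pi\le S$, the guarantee of DRS-TS [1] | $\Theta(P)$ |
| Best policy that is not given the pattern | $\Theta(P^{3/4})$ |
| Best pattern-aware policy | $\Theta(P^{2/3})$ |

Theorems 1 and 2 also determine the effect of the rate set. Two rates give $H=1$. For $K$ equally spaced rates, the optimal ratio is $\Theta(\min\{P,K^{1/2}P^{3/4}\})$. For rates that double at each step, $H=2^K-K-1$, so about $\log_2P$ rates already force the ratio $\Theta(P)$.

The experiments in [1] use $P=18$ and the rates $\{2,4,6,8\}$. Take their Type II pattern and move its last block to the front. By (11), over all channels on this one pattern, every policy with the guarantee of DRS-TS has ratio above $6.5$. Every policy has ratio above $3.3$, even if it is told the pattern.

These statements concern the coefficient of $\log T$. The hard channels have small gaps, and we have not optimized the constants of DRS-AE. We make no claim that it outperforms DRS-TS at practical horizons.

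## VI. Conclusion

We determined, up to universal constants, how close one policy can come to the instance-optimal regret coefficient for rate selection under block power arrivals. For a fixed rate set, the factor $\Theta(P)$ that comes with the guarantee of DRS-TS can be reduced to $\Theta(P^{3/4})$ and no further. Announcing the pattern reduces it to $\Theta(P^{2/3})$. Both improvements require giving up the guarantee of never doing worse than separate learning. The exact dependence on the rate set in the pattern-aware case remains open.
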